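# Multiscale Bottlenecks: How to Learn Hierarchical Generative Models with Arbitrary Weights from Their Outputs Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient algorithms for learning deep generative models have relied on special weights, or on data that reveal the hidden layers. We show that for multiscale generators neither is needed. Say that a distribution on $n$ pixels has *bottleneck* $k$ if every dyadic block shares at most $k$ nats of information with the rest of the image. We prove that every such distribution can be learned from i.i.d. samples, to per-pixel Wasserstein error $\varepsilon$, in time $\exp(O((k\log n/\varepsilon)^5))$. This is optimal up to the power 5. The algorithm is agnostic: on arbitrary data, its error is at most $\varepsilon$ plus the total variation distance to the class.

Consequently, every convolutional generator with polylogarithmic depth, filter size and number of active channels is learnable in quasi-polynomial time from its final images. Subject to mild norm bounds, its weights, nonlinearities and injected noise are arbitrary. For these generators we also show that fooling discriminators of quasi-polynomial size implies closeness in Wasserstein distance.

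# 1 Introduction

Generative adversarial networks (GANs) and their successors produce an image from coarse to fine. Each layer enlarges the grid, applies a local nonlinear map, and often injects fresh noise [16, 26]. Such networks are fitted to real data routinely, although learning much simpler generators is computationally hard [6, 17]. Allen-Zhu and Li [2] asked which structure of images explains this. The answers known so far ask for much more than the architecture.

- Allen-Zhu and Li [2] prove that gradient descent ascent learns generators with the *forward super-resolution* property. Each sample must come with low-resolution images that are orthonormal linear transforms of the hidden layers. The depth is constant, and the activations are sparse, weakly correlated and non-degenerate. Agnostic learning is left open.
- Other algorithms handle one layer [20, 29], deep networks whose activations are observed [14], or random and smoothed weights [3, 8].
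- For hidden Markov models and latent trees, standard algorithms assume nonsingular transitions [13, 24] or conditional queries [15], because singular instances can encode noisy parities [24].
- Under a cryptographic assumption, a ReLU generator can fool all polynomial-size ReLU discriminators and still be far from its target in Wasserstein distance [7]. So even winning the GAN game need not mean learning.

This leaves a basic question: **is the multiscale architecture alone enough to make a distribution learnable?**

We show that it is, in quasi-polynomial time, when each location has polylogarithmically many active channels. The result is analogous to the theorem of Linial, Mansour and Nisan [21] for constant-depth circuits: it covers a whole architecture in the worst case. We know of no earlier algorithm for this class with running time $2^{n^{o(1)}}$. Our algorithm is a layer-wise local search, and we do not analyze gradient descent ascent.

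## 1.1 Multiscale Bottlenecks: A Common Property of Hierarchical Models

A region of a generated image can contain a great deal of randomness. However, apart from a thin margin, it communicates with the rest of the image through a few coarse activations. This is the only property that we use.

> **Multiscale bottleneck (see Definition 2.1).** At every scale, each block of pixels has small mutual information with its complement.

This condition concerns the observed distribution only. It mentions no network and no latent variables.

We prove that it *implies* a form of forward super-resolution. From samples, our algorithm builds local maps that repeatedly lower the resolution, and local maps that raise it again. Going down and back up changes an individual image but almost preserves the distribution, and the errors of different levels only add. Thus a resolution pyramid, which [2] assumes as input, can be learned.

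# 2 Problem Setup

Let $n=2^L$ with $L\ge1$, and let $\Sigma$ be a finite alphabet. Logarithms are natural unless a base is shown. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance. Inequalities between measures are pointwise. Running time counts real arithmetic operations, including logarithms and draws from explicit finite distributions. It also bounds the number of samples.

For strings of equal length, let $d(x,y)$ be the *fraction* of coordinates in which they differ. The Wasserstein distance is
$$\mathcal W(P,P')=\min_{\text{couplings}}\mathbb E\,d(X,X')=\max_{f\ 1\text{-Lipschitz}}\big(\mathbb E_Pf-\mathbb E_{P'}f\big).$$
It is jointly convex and at most $\mathrm{TV}$. For images with pixels in $[0,1]^3$, we define $\mathcal W_{\rm pix}$ in the same way from the metric $\frac1n\sum_i\|x_i-y_i\|_\infty$.

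These distances couple whole images. Memorizing the samples does not make them small, since our targets can have entropy $\Omega(n)$. Generating patches independently already fails on a mixture of the all-black and all-white images.

## 2.1 The Target Distribution: Multiscale Bottleneck Structure

A *dyadic interval* is a subset of $[n]$ of the form $\{a2^j+1,\dots,(a+1)2^j\}$. We list the pixels of an image in quadtree order, so a dyadic interval is a dyadic square or a union of two.

**Definition 2.1.** The class $\mathcal C_k$ consists of the laws of $X\in\Sigma^n$ such that $I(X_B;X_{B^c})\le k$ for every dyadic interval $B$. For an arbitrary $P$, let $\mathsf{OPT}_k(P)=\inf_{P'\in\mathcal C_k}\mathrm{TV}(P,P')$.

For example, every hidden Markov model with $q$ states lies in $\mathcal C_{2\log q}$, even with singular and time-varying transitions. Indeed, the states at the two ends of an interval separate it from the rest. By data processing, $\mathcal C_k$ is also closed under independent pixel noise of any strength.

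Our main example is the following.

**Definition 2.2 (convolutional generator).** Layer $\ell\in\{0,\dots,T\}$ divides the unit square into $N_\ell\times N_\ell$ cells, where $N_0=1$, $N_\ell\in\{N_{\ell-1},2N_{\ell-1}\}$ and $N_T^2=n$. The latent vector $h_0\in\mathbb R^C$ has any distribution. Cell $v$ of layer $\ell\ge1$ computes
$$h_{\ell,v}=\phi_{\ell,v}\big((h_{\ell-1,u})_{u\in\mathcal N(v)},\,h_0,\,\xi_{\ell,v}\big)\in\mathbb R^C.$$

- The set $\mathcal N(v)$ is the $(2r+1)\times(2r+1)$ window of layer $\ell-1$ centered at the cell containing $v$, cut off at the image boundary.
- The noises $\xi_{\ell,v}$ are independent of each other and of $h_0$, with arbitrary laws.
- Each $\phi_{\ell,v}$ is an arbitrary map that is $\Lambda$-Lipschitz in $\ell_\infty$ for every value of the noise, where $\Lambda\ge1$.
- With probability at least $1-\varepsilon$, all activation vectors, including $h_0$, have at most $s$ nonzero entries, each of magnitude at most $\Lambda$. The dense case $s=C$ is allowed.

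Pixel $v$ consists of the first three entries of $h_{T,v}$, clipped to $[0,1]$.

This allows upsampling, overlapping filters, residual connections, style modulation and noise injection, with or without weight sharing.

## 2.2 Learner Network (Generator)

The learned generator first draws a short string, the *code*, from an explicit distribution. Each subsequent layer replaces every symbol, independently, by a random patch of $m$ symbols. If position $v$ holds the symbol $j$, its patch is drawn from a learned distribution $\nu_{v,j}$, which we call a *channel*. We write $\mathsf{Dec}$ for the composition of these layers and $\widehat P$ for the output law. Drawing a sample from $\widehat P$ takes no longer than the training time bounds below.

## 2.3 Theorem Statements

Throughout, $\varepsilon\in(0,\frac12)$ and $k\ge\max\{1,\log|\Sigma|\}$. The algorithms know the numerical parameters and nothing else about the target.

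**Theorem 1 (agnostic learning).** *Given i.i.d. samples from any distribution $P$ on $\Sigma^n$, Algorithm 3 runs in time $\exp(O((kL/\varepsilon)^5))$. With probability at least $0.99$, it outputs a generator with*
$$\mathcal W(P,\widehat P)\le\mathsf{OPT}_k(P)+\varepsilon .$$

The coefficient of $\mathsf{OPT}_k$ is one, whatever the depth. As a special case, all hidden Markov models with $\mathrm{poly}(n)$ states and symbols are learnable in $\mathcal W$ in quasi-polynomial time.

**Theorem 2 (convolutional generators).** *Let $P$ be within total variation $\alpha$ of the output law of a generator as in Definition 2.2. From samples of $P$, one can learn with probability $0.99$ a generator with $\mathcal W_{\rm pix}(P,\widehat P)\le\alpha+5\varepsilon$, in time*
$$\exp\big(\mathrm{poly}(s,r,T,\log(C\Lambda),1/\varepsilon)\big).$$

This is quasi-polynomial when $s,r,T,1/\varepsilon\le\mathrm{polylog}\,n$ and $C,\Lambda\le2^{\mathrm{polylog}\,n}$.

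**Theorem 3 (discriminators certify closeness).** *Given samples from $P$ and $P'$, one can learn, in the time of Theorem 1 and with probability $0.98$, a randomized $\{0,1\}$-valued discriminator $D$ with*
$$\mathbb E_PD-\mathbb E_{P'}D\ge\mathcal W(P,P')-\mathsf{OPT}_k(P)-\mathsf{OPT}_k(P')-3\varepsilon .$$
*For two convolutional generators, one obtains advantage $\mathcal W_{\rm pix}(P,P')-11\varepsilon$ in the time of Theorem 2.*

So when both the target and the generator have this architecture, a small GAN objective against discriminators of quasi-polynomial size does imply distribution learning. The failure found in [7] cannot occur here.

**Theorem 4 (limits).**

*(a) There is a constant $c>0$ such that the following holds whenever $n^{-1/2}\le\varepsilon\le c$ and $k\ge6\log(L/\varepsilon)$. For some alphabet with $\log|\Sigma|\le k$, learning $\mathcal C_k$ to error $\varepsilon$ with probability $0.99$ requires at least $\exp\big(\frac{c\,kL}{\varepsilon\log(L/\varepsilon)}\big)$ samples.*

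*(b) If subexponentially secure pseudorandom functions exist, then for some constant $\varepsilon_0>0$, no $\mathrm{poly}(n)$-time algorithm learns ReLU convolutional generators with $C,T,\Lambda\le\mathrm{polylog}\,n$ to error $\varepsilon_0$.*

*(c) For every $\delta>0$ and infinitely many $n$, there are $P,P'\in\mathcal C_k$, with $k,|\Sigma|\le\mathrm{polylog}\,n$, that have the same marginal on every set of at most $n^{1-\delta}$ coordinates and satisfy $\mathcal W(P,P')\ge\frac12$.*

By Theorem 1 and part (a), the complexity of learning $\mathcal C_k$ in this range is $\exp((k\log n/\varepsilon)^{\Theta(1)})$. By part (c), matching moments, even up to order $n^{0.99}$, cannot give Theorem 1.

# 3 Learning Algorithm

Let $t$ be the least power of two with $t\ge48kL/\varepsilon$, and let the patch size be $m=t^2$. A patch takes values in a product $\Omega=A_1\times\dots\times A_m$ of finite alphabets. For $U\in\Omega$, we write $U_{-i}$ for $U$ with coordinate $i$ removed.

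## 3.1 Learn One Channel

Call a distribution $\nu$ on $\Omega$ **concentrated** if
$$\mathbb E_\nu\exp\big(\tfrac t2(f-\mathbb E_\nu f)\big)\le e^2\quad\text{for every 1-Lipschitz }f:\Omega\to\mathbb R .$$
For $U\sim\nu$, define the dual total correlation and the Dirichlet form by
$$\mathrm{DTC}(\nu)=H(U)-\sum_iH(U_i\mid U_{-i}),\qquad\mathcal E_\nu(f)=\sum_i\mathbb E\,\mathrm{Var}\big(f(U)\mid U_{-i}\big).$$
The chain rule and subadditivity of entropy give
$$0\le\mathrm{DTC}(\nu)\le\sum_iI(U_i;U_{-i}).\tag{3.1}$$

---
**Algorithm 1** ($\mathsf{Channel}$). Input: a distribution $\sigma$ on $\Omega$.

1. Set $\nu\leftarrow\sigma$ and $\tau=e^{-t}/(m|\Omega|)$. Define $\Phi(\nu)=2\,\mathrm{DTC}(\nu)+\mathrm{KL}(\nu\|\sigma)$.
2. While some $f:\Omega\to\mathbb R$ satisfies $\mathrm{Var}_\nu f>8\,\mathcal E_\nu(f)+\tau\sum_uf(u)^2$:
   - rescale $f$ so that $\max|f|=\frac14$;
   - replace $\nu$ by whichever of $\nu_\pm=\big(1\pm(f-\mathbb E_\nu f)\big)\nu$ has smaller $\Phi$.
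3. Return $\nu$.
---

The test in step 2 asks whether a quadratic form fails to be positive semidefinite. Symmetric Gaussian elimination decides this, and finds $f$, in $\mathrm{poly}(|\Omega|)$ operations.

**Intuition: what does $f$ detect?** It is a feature that varies between patches but is predictable when any one coordinate is masked. It therefore describes the patch as a whole. The algorithm tilts $\nu$ until no such feature is left undetermined.

## 3.2 Learn One Patch

We now cover a patch distribution $\mu$ greedily by channels. Write $\mu_i$ and $\mu_{-i}$ for its marginals.

---
**Algorithm 2** ($\mathsf{Cover}$). Input: a distribution $\mu$ on $\Omega$ with full support.

1. Let $\mathcal A=\big\{u:\sum_i\log\frac{\mu(u)}{\mu_i(u_i)\,\mu_{-i}(u_{-i})}\le t^3\big\}$. Set $\rho\leftarrow\mu\mathbf 1_{\mathcal A}$ and $p=e^{-10t^3}/t$.
2. Start a list with one arbitrary point mass.
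3. While $\rho(\Omega)>1/t$: append $\nu=\mathsf{Channel}(\rho/\rho(\Omega))$ to the list, and set $\rho\leftarrow\max\{\rho-p\nu,0\}$.
4. Return the list $\nu_1,\dots,\nu_Q$.
---

The list defines two random maps. The *decoder* sends $j$ to a sample of $\nu_j$. The *encoder* sends $u$ to $j$ with probability
$$\frac{\nu_j(u)}{Q\,\bar\nu(u)},\qquad\text{where }\bar\nu=\frac1Q\sum_j\nu_j,\tag{3.2}$$
and to $1$ if $\bar\nu(u)=0$.

**Intuition: why can the patch be forgotten?** We cannot afford to find out how the patch depends on the rest of the image. By Theorem 4(c), that dependence may be invisible in every small set of pixels. But the rest of the image knows only $k$ nats about the patch, and $k$ nats move a concentrated distribution by only $O(k/t)$ in $\mathcal W$. So $j$ retains what matters for every possible surrounding at once.

## 3.3 Final Algorithm

---
**Algorithm 3** ($\mathsf{Pyramid}$). Let $S^0=X\sim P$.

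1. For $\ell=1,2,\dots$, as long as $S^{\ell-1}$ has more than $m$ symbols:
   - Draw fresh samples of $P$ and pass them through the encoders built so far, obtaining samples of $S^{\ell-1}$.
   - Cut $S^{\ell-1}$ into consecutive patches of $m$ symbols. For each patch, let $\mu$ be the average of its empirical distribution and the uniform distribution on its $\Omega$. Run $\mathsf{Cover}(\mu)$.
   - Let $\mathsf{Enc}_\ell$ and $\mathsf{Dec}_\ell$ apply the resulting encoders and decoders independently at all positions. Put $S^\ell=\mathsf{Enc}_\ell(S^{\ell-1})$.
2. Let $R\le L$ be the number of rounds. Put $\mathsf{Enc}=\mathsf{Enc}_R\circ\dots\circ\mathsf{Enc}_1$ and $\mathsf{Dec}=\mathsf{Dec}_1\circ\dots\circ\mathsf{Dec}_R$.
3. Let $\widehat g$ be the empirical distribution of $S^R$ on fresh samples. Output $\widehat P=\mathsf{Dec}(\widehat g)$.
---

Each batch contains $\exp(c_0t^5)$ samples, for a large absolute constant $c_0$.

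# 4 Main Theorem and High-Level Proof Plan

Theorems 1–3 follow from one statement: the learned pyramid serves every part of the data that has a small bottleneck, even conditionally on side information.

**Theorem 4.1 (main).** *For any $P$, Algorithm 3 runs in time $\exp(O(t^5))$, and its code has $O(t^5)$ bits. With probability at least $0.99$, we have $\mathrm{TV}(\widehat g,\mathsf{Enc}(P))\le\varepsilon/2$, and the following holds. For every $w\in(0,1]$ and every pair $(X,Y)$ of finitely valued random variables such that*
$$w\cdot\mathrm{law}(X)\le P\qquad\text{and}\qquad w\cdot I(X_B;X_{B^c},Y)\le2k\ \text{ for all dyadic }B,$$
*we have*
$$w\cdot\mathbb E_Y\,\mathcal W\Big(\mathrm{law}(X\mid Y),\ \mathrm{law}\big(\mathsf{Dec}(\mathsf{Enc}(X))\mid Y\big)\Big)\le\varepsilon/2 .$$

For example, let $P\in\mathcal C_k$ and let $Y$ be any label with at most $e^k$ values. The hypothesis then holds with $w=1$. So a pyramid trained without labels supports conditional generation for every such label, and only the law of the code must be refitted.

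The proof has three steps. The first adapts the decrement argument of Austin [4] to obtain a running time.

**Lemma B.1 (one channel).** *Algorithm 1 stops within $192\,\mathrm{DTC}(\sigma)/\tau$ iterations. Its output $\nu$ is concentrated, and $\mathrm{KL}(\nu\|\sigma)\le2\,\mathrm{DTC}(\sigma)$.*

Call a distribution $\pi$ on $\Omega$ **$(w,K)$-admissible** for $\mu$ if $\pi\le2\mu/w$ and, for $U\sim\pi$, we have $I(U_i;U_{-i})\le K$ for all $i$.

**Lemma C.1 (few channels suffice).** *Algorithm 2 returns $Q\le e^{11t^3}$ concentrated channels in time $e^{O(t^3)}\mathrm{poly}(|\Omega|)$. There is a set $\mathcal G\subseteq\Omega$ on which $\mu\le6\bar\nu$, such that $\pi(\mathcal G^c)\le(K+8/w)/t$ for every $(w,K)$-admissible $\pi$.*

The bound on $Q$ does not depend on the input alphabets. This is what allows unbounded depth: the alphabets do not grow from round to round.

**Lemma C.2 (forgetting).** *Let $U$ have a $(w,K)$-admissible law, and let $V$ be finitely valued with $I(U;V)\le K$. Let $J$ be the encoding of $U$, using independent randomness. Then*
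$$\mathbb E_{V,J}\,\mathcal W\big(\mathrm{law}(U\mid V,J),\,\nu_J\big)\le(3K+18/w)/t .$$

We apply this lemma to the patches of one level in turn, with $V$ holding information from outside the patch. A wrong symbol spoils only its own descendants, so decoding never increases the *fraction* of errors. The errors of the levels therefore add.

# 5 Discussion: Learning Hierarchical Generative Models

A bound on the information crossing block boundaries is enough to learn a hierarchical generator. The hidden layers need not be observed or identifiable, and they need not exist at all. Our guarantee does not contain that of [2], which under its assumptions gives polynomial time, unnormalized Wasserstein error and an analysis of gradient training. Three questions remain.

- **Gradient training.** Can descent ascent on a standard architecture match Theorem 2? Theorem 3 shows that the objective is sound for large enough discriminators, but says nothing about the dynamics.
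- **Other misspecification.** Can $\mathsf{OPT}_k$ be measured in $\mathcal W$ instead of total variation?
- **The exponent.** Our bounds are asymptotic and far from practical. Theorem 4(a) leaves room to lower the power 5 to 1.

# Appendix I: Some Missing Details

## A More on Related Works

**Origins of the techniques.** The closest mathematical precedent is Austin's proof of the weak Pinsker conjecture [4]. He shows, non-constructively, that a measure with small total correlation is mostly a mixture of few concentrated measures, with a bound independent of the alphabet. That idea, and the use of DTC as a potential under reweighting, are his. Lemmas B.1 and C.1 are an algorithmic variant that tolerates contamination, and we prove them in full. Eldan [9] gives related decompositions.

Deriving concentration from a Poincaré inequality is classical [1, 10]. The link between information and transport, and the sequential coupling in Section D, are due to Marton [22]. Our contribution is to show that these decompositions can be learned locally and stacked, and that this learns worst-case generators.

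**Bounded mutual information.** Sharan, Kakade, Liang and Valiant [28] show that bounded information between past and future allows good average next-symbol prediction from a short window. This does not give closeness in $\mathcal W$, since a rare prediction error can change the whole continuation. Kumar et al. [19] learn lattice distributions from quasi-polynomially many local statistics when conditional mutual information decays with distance. We assume no decay, and by Theorem 4(c) local statistics do not suffice for our class.

**Layer-wise learning.** Greedy unsupervised training goes back to [12], and coarse-graining guided by mutual information appears in [18]. Renormalization ideas also underlie multiscale image generators [11]. Provable layer-wise algorithms such as [25, 27] use identifiability or randomness of the hierarchy.

**Lower bounds.** Theorem 4(b) adapts the argument of Kearns et al. [17]. Theorem 4(c) uses iterated secret sharing, as in Mossel's Reed–Solomon tree processes [23]. For hardness of approximating Wasserstein closeness by GAN objectives, see [5, 7].

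# Appendix II: Complete Proofs

We write $\log_+x=\max\{\log x,0\}$. Since $\log_+x\le x$, any two distributions $\alpha,\beta$ on a finite set satisfy
$$\mathbb E_\alpha\log_+\frac\beta\alpha\le1,\qquad\text{and hence}\qquad\mathbb E_\alpha\log_+\frac\alpha\beta\le\mathrm{KL}(\alpha\|\beta)+1.\tag{$*$}$$
We also use the Gibbs variational inequality $\mathbb E_\alpha F\le\mathrm{KL}(\alpha\|\beta)+\log\mathbb E_\beta e^F$.

## B Learning One Channel

*Proof of Lemma B.1.* **Descent.** Consider one iteration. Put $g=f-\mathbb E_\nu f$, so that $|g|\le\frac12$. Draw $U\sim\nu$ and a sign $Z$ with $\Pr[Z=\pm1\mid U]=(1\pm g(U))/2$. Then $Z$ is uniform, and the law of $U$ given $Z=\pm1$ is $\nu_\pm$. Expanding the entropies gives
$$\begin{aligned}
\mathbb E_Z\,\mathrm{KL}(\nu_Z\|\sigma)&=\mathrm{KL}(\nu\|\sigma)+I(U;Z),\\
\mathbb E_Z\,\mathrm{DTC}(\nu_Z)&=\mathrm{DTC}(\nu)-I(U;Z)+\sum_iI(U_i;Z\mid U_{-i}).
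\end{aligned}$$
Pinsker's inequality gives $I(U;Z)\ge\frac12\mathrm{Var}_\nu f$. Let $g_i=\mathbb E[g\mid U_{-i}]$. Bounding relative entropy by the $\chi^2$-divergence gives
$$I(U_i;Z\mid U_{-i})\le\mathbb E\,\frac{(g-g_i)^2}{1-g_i^2}\le\tfrac43\,\mathbb E\,\mathrm{Var}(f\mid U_{-i}).$$
By the test in step 2, $\mathcal E_\nu(f)\le\frac18\mathrm{Var}_\nu f$ and $\mathrm{Var}_\nu f\ge\tau/16$. Therefore
$$\mathbb E_Z\Phi(\nu_Z)-\Phi(\nu)\le-\tfrac12\mathrm{Var}_\nu f+\tfrac83\mathcal E_\nu(f)\le-\tfrac16\mathrm{Var}_\nu f\le-\frac\tau{96}.$$
Initially $\Phi=2\,\mathrm{DTC}(\sigma)$, and always $\Phi(\nu)\ge\mathrm{KL}(\nu\|\sigma)\ge0$. This bounds both the number of iterations and the final relative entropy.

**Concentration.** At termination, every $g:\Omega\to\mathbb R$ satisfies
$$\mathrm{Var}_\nu g\le8\,\mathcal E_\nu(g)+\tau\sum_ug(u)^2.\tag{B.1}$$
Let $f$ be 1-Lipschitz with $\mathbb E_\nu f=0$, so that $|f|\le1$. Fix $0<\lambda\le t/2$. Put $\psi(\lambda)=\mathbb E_\nu e^{\lambda f}\ge1$ and $g=e^{\lambda f/2}-1$. Then $\mathrm{Var}_\nu g=\psi(\lambda)-\psi(\lambda/2)^2$.

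Obtain $U^{(i)}$ from $U$ by resampling coordinate $i$ given $U_{-i}$. This changes $f$ by at most $1/m$. Using $(e^a-e^b)^2\le(a-b)^2(e^{2a}+e^{2b})/2$, we get
$$\mathcal E_\nu(g)=\frac12\sum_i\mathbb E\big(g(U)-g(U^{(i)})\big)^2\le\frac{\lambda^2}{8m}\psi(\lambda).$$
Also $|g|\le\frac\lambda2e^{\lambda/2}$, so $\tau\sum_ug(u)^2\le\lambda^2/m\le\lambda^2\psi(\lambda)/m$. Hence (B.1) yields
$$(1-2\lambda^2/m)\,\psi(\lambda)\le\psi(\lambda/2)^2.$$
Since $2\lambda^2/m\le\frac12$, it follows that $\log\psi(\lambda)\le4\lambda^2/m+2\log\psi(\lambda/2)$. We iterate this inequality. As $2^j\log\psi(2^{-j}\lambda)\to\lambda\,\mathbb E_\nu f=0$, we obtain $\log\psi(\lambda)\le8\lambda^2/m$. At $\lambda=t/2$ the right side equals $2$. ∎

## C Learning One Patch

*Proof of Lemma C.1.* **The number of channels.** In any iteration, $\sigma=\rho/\rho(\Omega)$ is supported on $\mathcal A$ and satisfies $\sigma\le t\rho\le t\mu$. Mutual information is at most the relative entropy to any product distribution. So (3.1) and the definition of $\mathcal A$ give
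$$\mathrm{DTC}(\sigma)\le\sum_i\mathrm{KL}(\sigma\|\mu_i\otimes\mu_{-i})\le m\log t+t^3\le2t^3.$$
By Lemma B.1 and $(*)$, the new channel satisfies $\mathbb E_\nu\log_+(\nu/\sigma)\le5t^3$. By Markov's inequality, $\nu\le e^{10t^3}\sigma$ on a set of $\nu$-measure at least $\frac12$. On that set $p\nu\le\rho$, so the iteration reduces $\rho(\Omega)$ by at least $p/2$. Hence
$$Q\le1+2/p\le3/p\le e^{11t^3}.$$
The running time follows from Lemma B.1. All channels are concentrated, the initial point mass trivially so.

**Coverage.** At termination, $\mu\mathbf 1_{\mathcal A}\le\rho+p\sum_j\nu_j\le\rho+3\bar\nu$. Let
$$\mathcal G=\{u\in\mathcal A:\rho(u)\le\mu(u)/2\}.$$
Then $\mu\le6\bar\nu$ on $\mathcal G$. Also $\mu(\mathcal A\setminus\mathcal G)\le2\rho(\Omega)\le2/t$, so an admissible $\pi$ has $\pi(\mathcal A\setminus\mathcal G)\le4/(wt)$.

It remains to bound $\pi(\mathcal A^c)$. On the support of $\pi$,
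$$\log\frac{\mu}{\mu_i\mu_{-i}}=\log\frac\mu\pi+\log\frac\pi{\pi_i\pi_{-i}}+\log\frac{\pi_i}{\mu_i}+\log\frac{\pi_{-i}}{\mu_{-i}}.$$
By $(*)$ and admissibility, the positive part of the left side has $\pi$-expectation at most
$$1+(K+1)+2\log(2/w)\le K+4/w.$$
Summing over $i$ and applying Markov's inequality gives $\pi(\mathcal A^c)\le m(K+4/w)/t^3=(K+4/w)/t$. ∎

*Proof of Lemma C.2.* For each pair $(v,j)$ of positive probability, duality provides a 1-Lipschitz function $f_{v,j}$ with
$$\mathbb E_{\nu_j}f_{v,j}=0,\qquad\mathbb E[f_{v,j}(U)\mid V=v,J=j]=\mathcal W\big(\mathrm{law}(U\mid v,j),\nu_j\big).$$
For other pairs let $f_{v,j}=0$. Since $|f_{v,j}|\le1$, the quantity to be bounded is at most
$$\pi(\mathcal G^c)+\tfrac2t\,\mathbb E\,F(V,U,J),\qquad\text{where }\pi=\mathrm{law}(U)\text{ and }F(v,u,j)=\tfrac t2\mathbf 1_{\mathcal G}(u)f_{v,j}(u).$$

On $\mathcal G$ we have $\bar\nu>0$ and $\pi\le12\bar\nu/w$. So for each fixed $v$, by (3.2) and concentration,
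$$\mathbb E_{U,J}\,e^{F(v,U,J)}\le1+\sum_j\sum_{u\in\mathcal G}\pi(u)\frac{\nu_j(u)}{Q\bar\nu(u)}e^{tf_{v,j}(u)/2}\le1+\frac{12e^2}w\le\frac{90}w.$$
Now apply the Gibbs inequality to the joint law of $(V,U,J)$ and the product $\mathrm{law}(V)\otimes\mathrm{law}(U,J)$. Their relative entropy is $I(V;U,J)=I(V;U)\le K$. Therefore
$$\mathbb E\,F(V,U,J)\le K+\log(90/w)\le K+5/w.$$
With Lemma C.1, the total is at most $(K+8/w)/t+(2K+10/w)/t$. ∎

## D Putting All Levels Together

### D.1 Proof of Theorem 4.1

**Resources and estimation.** We have $|\Sigma|\le e^k\le e^{11t^3}$, and by Lemma C.1 all later alphabets obey the same bound. Thus every patch space, and also the space of codes, has at most $e^{11t^5}$ elements. There are at most $n\le e^t$ patches in all. This gives the running time and the code length.

Condition on the encoders of earlier rounds, and apply Hoeffding's inequality and a union bound in each round. With probability at least $0.99$, every empirical patch probability is within $1/|\Omega|$ of its true value, and $\mathrm{TV}(\widehat g,\mathsf{Enc}(P))\le\varepsilon/2$. On this event, the true law of each patch under $P$ is at most $2\mu$. We fix such an outcome of training. The event does not depend on $w$, $X$ or $Y$.

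**One level.** Let $(X,Y)$ and $w$ be as in the theorem, and put $K=2k/w$. From now on, $S^\ell$ denotes the encoding of this $X$. Each symbol of $S^\ell$ is a function of $X_B$, for its own dyadic interval $B$ of length $m^\ell$, and of encoder randomness private to $B$.

Write $S^{\ell-1}=(U^1,U^2,\dots)$ as a sequence of patches, and write $S^\ell=(J^1,J^2,\dots)$. Since $w\cdot\mathrm{law}(X)\le P$, the law of $U^v$ is at most $2\mu/w$, where $\mu$ is the input to $\mathsf{Cover}$ for that patch. Data processing gives $I(U^v_i;U^v_{-i})\le K$, so this law is $(w,K)$-admissible.

Let $V^v=(Y,J^{-v},U^{<v})$. This variable depends only on $Y$ and on the pixels and encoder randomness outside the interval of patch $v$. Hence $I(U^v;V^v)\le K$, and Lemma C.2 gives
$$\mathbb E\,\mathcal W\big(\mathrm{law}(U^v\mid Y,S^\ell,U^{<v}),\ \nu_{v,J^v}\big)\le\frac{6k+18}{wt}\le\frac{24k}{wt}.$$

Condition on $(Y,S^\ell)$. For $v=1,2,\dots$, draw $(U^v,\widetilde U^v)$ from an optimal coupling of the two laws in this display. Then $(U^v)_v$ has the conditional law of $S^{\ell-1}$. Whatever the earlier draws were, $\widetilde U^v$ has law $\nu_{v,J^v}$. So $(\widetilde U^v)_v$ has the law of $\mathsf{Dec}_\ell(S^\ell)$. Averaging over $v$ and $S^\ell$, we obtain
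$$\mathbb E_Y\,\mathcal W\big(\mathrm{law}(S^{\ell-1}\mid Y),\ \mathrm{law}(\mathsf{Dec}_\ell(S^\ell)\mid Y)\big)\le\frac{24k}{wt}.\tag{D.1}$$

**All levels.** No decoder increases $\mathcal W$. Indeed, given two input strings, we can use the same output patch wherever their symbols agree. Apply $\mathsf{Dec}_1\circ\dots\circ\mathsf{Dec}_{\ell-1}$ to both laws in (D.1), and sum over $\ell$ using the triangle inequality. The total is at most $24kL/(wt)\le\varepsilon/(2w)$. ∎

### D.2 Proof of Theorem 1

Fix $P'\in\mathcal C_k$ and let $w=1-\mathrm{TV}(P,P')$. We show that $\mathcal W(P,\widehat P)\le1-w+\varepsilon$. This is trivial if $w=0$, so assume $w>0$. Define the distribution $P_0=\min\{P,P'\}/w$.

Since $wP_0\le P'$, we can draw $X\sim P'$ together with a bit $Z$ such that $\Pr[Z=1]=w$ and $\mathrm{law}(X\mid Z=1)=P_0$. For every dyadic $B$,
$$w\,I(X_B;X_{B^c}\mid Z=1)\le I(X_B;X_{B^c}\mid Z)\le I(X_B;X_{B^c})+H(Z)\le2k.$$
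Also $wP_0\le P$, so Theorem 4.1 applies to $P_0$ with $Y$ constant. By convexity of $\mathcal W$,
$$\mathcal W\big(P,\mathsf{Dec}(\mathsf{Enc}(P))\big)\le w\,\mathcal W\big(P_0,\mathsf{Dec}(\mathsf{Enc}(P_0))\big)+(1-w)\le\varepsilon/2+(1-w).$$
Replacing $\mathsf{Enc}(P)$ by $\widehat g$ costs at most another $\varepsilon/2$. Taking the infimum over $P'$ completes the proof. ∎

### D.3 Proof of Theorem 3, First Part

Run Algorithm 3 on the mixture $(P+P')/2$. Repeat the argument of Section D.2, applying Theorem 4.1 with weight $w/2$. This gives
$$\mathcal W\big(P,\mathsf{Dec}(\mathsf{Enc}(P))\big)\le\mathsf{OPT}_k(P)+\varepsilon,$$
and likewise for $P'$. Since the decoder is shared and $\mathcal W\le\mathrm{TV}$,
$$\mathcal W(P,P')\le\mathrm{TV}\big(\mathsf{Enc}(P),\mathsf{Enc}(P')\big)+\mathsf{OPT}_k(P)+\mathsf{OPT}_k(P')+2\varepsilon.$$

Estimate both code distributions to total variation $\varepsilon/4$. This succeeds with probability $0.99$ using $\exp(O(t^5))$ samples. Let $D(x)=1$ if the first estimate exceeds the second at $\mathsf{Enc}(x)$, and $D(x)=0$ otherwise. The advantage of $D$ is at least $\mathrm{TV}(\mathsf{Enc}(P),\mathsf{Enc}(P'))-\varepsilon$. ∎

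## E Convolutional Generators

Two things prevent a convolutional generator from lying in $\mathcal C_k$ directly. Filters overlap along block boundaries, and real activations can carry unbounded information. A fixed preprocessing map $\Pi$ deals with both.

Write $N_T=2^b$, so that $b\le T$. Let $\theta=\varepsilon/(8b)$ and $M=\lceil1/\varepsilon\rceil$. The map $\Pi$ has two steps.

- **Erase margins.** Set a pixel to zero if, for some $j\in[b]$, its center is at distance less than $\theta2^{-j}$ from a line of the grid of spacing $2^{-j}$.
- **Round.** Replace each remaining color value $x$ by $\lfloor Mx+\zeta\rfloor/M$, with an independent uniform $\zeta\in[0,1)$ for each value.

At most $2a$ of the numbers $\frac12,\frac32,\dots$ are smaller than $a$. Hence each $j$ erases at most an $8\theta$ fraction of the pixels, and all $j$ together erase at most an $\varepsilon$ fraction. So $\Pi$ moves every image by at most $2\varepsilon$ in the per-pixel metric. Its output alphabet has $(M+1)^3$ symbols.

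**Lemma E.1.** *If $P^\star$ is the output law of a generator as in Definition 2.2, then $\mathsf{OPT}_k(\Pi P^\star)\le2\varepsilon$ for some*
$$k=O\Big((r+2)^2\,T^4\,\varepsilon^{-2}\,s\,\big(\log(C/\varepsilon)+T\log(2\Lambda)\big)\Big).$$

*Proof.* **Finite precision.** Let $\gamma=\varepsilon/(3nM(2\Lambda)^{T+1})$. Let $\mathcal Q\subset\mathbb R^C$ be the set of $s$-sparse vectors with entries in $\gamma\mathbb Z\cap[-\Lambda,\Lambda]$. Since $n\le4^T$,
$$\log|\mathcal Q|=O\big(s(\log(C/\varepsilon)+T\log(2\Lambda))\big).$$

For the analysis, define a second network with the same randomness. It replaces $h_0$, and each activation as soon as it is computed, by a nearest point of $\mathcal Q$ in $\ell_\infty$. Let $\widetilde P$ be its output law.

Suppose that all true activations are $s$-sparse and bounded by $\Lambda$, so that each is within $\gamma$ of $\mathcal Q$. If a vector is within $\eta$ of a true activation, its nearest point in $\mathcal Q$ is within $2\eta+\gamma$ of that activation. So the largest error $\eta_\ell$ in layers $0,\dots,\ell$ satisfies
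$$\eta_0\le\gamma,\qquad\eta_\ell\le2\Lambda\eta_{\ell-1}+\gamma,\qquad\text{and hence}\qquad\eta_T\le\gamma(2\Lambda)^{T+1}.$$
With the same $\zeta$, two values at distance $\eta$ are rounded differently with probability at most $M\eta$. Therefore
$$\mathrm{TV}(\Pi P^\star,\Pi\widetilde P)\le\varepsilon+3nM\gamma(2\Lambda)^{T+1}=2\varepsilon.$$
It remains to show that $\Pi\widetilde P\in\mathcal C_k$.

**The bottleneck.** Let $X\sim\Pi\widetilde P$, let $B$ be a dyadic square of side $\beta<1$, and put $\kappa=(r+2)T$. Let $\ell$ be the first layer with $N_\ell\ge\kappa/(\theta\beta)$, or $\ell=T$ if there is none. In either case, $B$ is a union of at most $(2\kappa/\theta)^2$ cells of layer $\ell$. Let $Z$ consist of the rounded $h_0$ and the rounded activations of these cells. We claim that $X_B$ and $X_{B^c}$ are independent given $Z$.

This is clear if $\ell=T$. Otherwise, follow the windows $\mathcal N(\cdot)$ backwards from a pixel to layer $\ell$. Each step extends the reach by at most $(r+1)/N_\ell$. So all cells reached lie at $\ell_\infty$-distance less than $\kappa/N_\ell\le\theta\beta$ from the center of the pixel. If the pixel is not erased, these cells lie on the same side of the boundary of $B$ as the pixel.

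It follows that $X_B$ is a function of $Z$, the noise injected inside $B$ after layer $\ell$, and the rounding variables inside $B$. These noise and rounding variables are independent of $(Z,X_{B^c})$. This proves the claim, and so
$$I(X_B;X_{B^c})\le H(Z)\le\big(1+(2\kappa/\theta)^2\big)\log|\mathcal Q|.$$
By the chain rule, a union of two squares obeys twice this bound. ∎

*Proof of Theorem 2.* By Lemma E.1, $\mathsf{OPT}_k(\Pi P)\le\alpha+2\varepsilon$. Apply Theorem 1 to the preprocessed samples. The per-pixel metric is at most $d$, so
$$\mathcal W_{\rm pix}(P,\widehat P)\le2\varepsilon+\mathcal W(\Pi P,\widehat P)\le\alpha+5\varepsilon.\qquad∎$$

*Proof of Theorem 3, second part.* Apply the first part to $\Pi P$ and $\Pi P'$. Their distance in $\mathcal W$ is at least $\mathcal W_{\rm pix}(P,P')-4\varepsilon$, and their two $\mathsf{OPT}_k$ terms sum to at most $4\varepsilon$. ∎

## F Lower Bounds

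### F.1 Proof of Theorem 4(a)

The construction hides a small random constraint at every level, so that the resulting errors accumulate.

Let $h=\lfloor L/\log_2(L/\varepsilon)\rfloor$. Let $\Delta$ be the largest power of two that is at most $L/(20\varepsilon\log_2(L/\varepsilon))$. Let $q$ be the largest power of two with $q^3\le e^k$. For small $c$, the hypotheses give
$$h\ge1,\qquad\Delta^h\mid n,\qquad h/\Delta\ge10\varepsilon,\qquad q\ge\Delta\ge8,\qquad\log q\ge k/6.$$

**Construction.** Fix distinct $z_1,\dots,z_\Delta\in\mathbb F_q$ and a function $F:\mathbb F_q^{\Delta-1}\to\mathbb F_q$. Each node of the complete $\Delta$-ary tree of depth $h$ carries a line $z\mapsto a+bz$, and the root carries the zero line. The intercept of the $i$-th child of a node is the value of the node's line at $z_i$. The first $\Delta-1$ children have fresh uniform slopes. The slope of the last child is $F$ applied to those slopes.

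Let $P_F$ be the law of the sequence of lines at the leaves, each repeated $n/\Delta^h$ times. The alphabet is $\mathbb F_q^2$. Note that the leaves determine all lines in the tree.

A dyadic interval either lies within one repeated leaf or consists of the subtrees of some children of one node. In the first case it has entropy at most $2\log q$. In the second, condition on that node's line, which costs at most $2\log q$. The two sides then interact only through the slopes of the node's children. These $\Delta$ slopes have joint entropy $(\Delta-1)\log q$, so two complementary subsets of them share at most $\log q$. Hence $P_F\in\mathcal C_k$.

**Separation.** Suppose that $F$ and $F'$ agree on a fraction $\vartheta\le\frac12$ of inputs. Take any coupling of $P_F$ and $P_{F'}$. Let $\beta_j$ be the probability that a uniformly random node at depth $j$ carries different lines in the two samples.

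If a node's two lines differ, then at least $\Delta-1$ of its children differ. If they agree, at least one child differs, unless the free slopes of its children in the first sample fall where $F=F'$. That event has probability $\vartheta$. Therefore
$$\beta_{j+1}\ge\Big(1-\frac1\Delta\Big)\beta_j+\frac{1-\beta_j-\vartheta}\Delta\ge\Big(1-\frac2\Delta\Big)\beta_j+\frac1{2\Delta}.$$
It follows that
$$\mathcal W(P_F,P_{F'})\ge\tfrac14\big(1-(1-2/\Delta)^h\big)\ge\tfrac14\min\{h/\Delta,\tfrac12\}>2\varepsilon.$$

**Indistinguishability.** Choose $F$ uniformly and give the learner $M\le q^{\Delta-1}/(8n)$ samples. They involve $F$ at no more than $Mn$ inputs, which are chosen independently of $F$. Obtain $F'$ by resampling $F$ at all other inputs. Then $F'$ and $F$ have the same joint law with the samples.

A successful learner is therefore within $\varepsilon$ of both $P_F$ and $P_{F'}$ with probability at least $0.98$. But $\mathbb E\,\vartheta\le\frac18+\frac1q\le\frac14$, so with probability at least $\frac12$ these distributions are more than $2\varepsilon$ apart. This is a contradiction.

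Thus more than $q^{\Delta-1}/(8n)$ samples are needed. Since $k\Delta=\Omega(L/\varepsilon)$ and $\varepsilon$ is small, this number is $\exp(\Omega(k\Delta))$, as claimed. ∎

### F.2 Proof of Theorem 4(b)

Let $F:\{0,1\}^\lambda\to\{0,1\}^\lambda$ be a pseudorandom function with circuits of size $\mathrm{poly}(\lambda)$, secure against time $2^{\lambda^a}$ for some $a\in(0,1)$. Take $\lambda=\lceil(\log n)^{2/a}\rceil$. Fix an efficiently encodable and decodable binary code that corrects a constant fraction of errors. We take its length to be a power of four that is $O(\lambda)$.

The generator draws uniform bits $u$ as its latent vector. At resolution $1\times1$, it computes the codeword of $(u,F(u))$ using the gates $\mathsf{ReLU}(x+y-1)$ and $\mathsf{ReLU}(1-x)$. It copies the codeword through the upsampling layers. The last layer divides the image into equal squares and paints the $j$-th square with the $j$-th bit. The parameters $C,T,\Lambda$ are polylogarithmic in $n$.

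Suppose a polynomial-time learner returns an efficient sampler with error $\varepsilon_0$. Draw one image from it, round the average of each square to a bit, and decode. For small enough $\varepsilon_0$, Markov's inequality shows that the result is within total variation $\frac14$ of $(u,F(u))$ with $u$ uniform.

The training samples use only $\mathrm{poly}(n)=o(2^\lambda)$ inputs of $F$. So with probability above $\frac12$ we have found the value of $F$ at a new input, in time $\mathrm{poly}(n)\ll2^{\lambda^a}$. This contradicts security. ∎

### F.3 Proof of Theorem 4(c)

Fix an integer $a\ge\max\{2,2/\delta\}$. For a power of two $h\ge2$, put $\Delta=h^a$, $n=\Delta^h$, $q=2\Delta$ and $g=\Delta/(2h)$.

Label the complete $\Delta$-ary tree of depth $h$ by elements of $\mathbb F_q$ as follows. A node with label $y$ draws a uniform polynomial of degree at most $g$ whose value at $0$ is $y$. Its children receive the values at $\Delta$ fixed distinct nonzero points. Let $P$ and $P'$ be the laws of the leaves when the root has label $0$ and $1$, respectively.

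A dyadic interval is separated from its complement by the labels of at most $\Delta$ siblings. So both laws lie in $\mathcal C_k$ with $k=\Delta\log q\le\mathrm{polylog}\,n$.

Distinct polynomials of degree at most $g$ agree in at most $g$ points. Hence every output of $P$ differs from every output of $P'$ on at least a fraction $(1-g/\Delta)^h\ge\frac12$ of the leaves.

Finally, we show by induction on $j$ that in a subtree of depth $j$, any set of fewer than $(g+1)^j$ leaves has a law that does not depend on the subtree's root label. For $j=0$ the set is empty. For $j\ge1$, at most $g$ children have $(g+1)^{j-1}$ or more of the chosen leaves below them. The labels of these children are independent and uniform. By induction, the labels of the other children do not affect the law of the chosen leaves. This proves the claim.

Since $(g+1)^h>(\Delta/(2h))^h\ge n^{1-2/a}\ge n^{1-\delta}$, the marginals agree as stated. ∎
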